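# Rate Variation Across Sites Roots the General Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogeny says which events came first only once it has a root. The general Markov model of sequence evolution cannot locate the root, so rooting by substitution model has relied on constraints such as strand symmetry. We prove that no such constraint is needed when sites evolve at different rates. Give every edge its own unrestricted rate matrix, and let site rates be gamma distributed, with or without invariable sites. For five or more taxa and almost all parameter values, the distribution of an alignment column determines the rooted topology, the root distribution, every rate matrix and the rate distribution. Nothing is assumed about the labelling of hidden states or the uniqueness of matrix logarithms. For finitely many rate classes and sufficiently many taxa, the rooted topology is identifiable almost everywhere if and only if at least two of the rates are positive. Consistency of maximum likelihood follows.

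## 1 Introduction

Ancestry and the direction of evolutionary change can be read from a phylogeny only after it has been rooted. The root is usually supplied by an outgroup or a molecular clock. For the deepest questions there may be no usable outgroup and no credible clock, so there is a long-standing interest in substitution models that locate the root unaided.

The two best understood kinds of model both fail. A stationary, reversible model gives every rooting the same likelihood (Felsenstein 1981). The general Markov model, which places an arbitrary transition matrix on each edge, can absorb a change of root into its parameters (Chang 1996). Attention has therefore gone to models between these extremes, such as those of Yang and Roberts (1995), Galtier and Gouy (1998), Yap and Speed (2005) and Hannaford et al. (2020). The evidence in those studies that the root can be recovered is empirical.

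Kaehler (2017) supplied a proof for one such model. If the transition matrices are strand-symmetric and the nucleotide composition is suitably asymmetric, then pairwise distributions determine the rooted topology. Further assumptions, which fix the labelling of hidden states and the choice of matrix logarithms, give the full model. All sites in that work evolve at one rate, and rate heterogeneity is proposed there as a subject for later theory.

Rate heterogeneity is part of most phylogenetic analyses, usually through a gamma distribution (Yang 1993) or its discretisation (Yang 1994). In the theory of identifiability it has appeared as an obstacle. Steel et al. (1994) showed that unrestricted rate distributions can conceal even the unrooted topology. Allman et al. (2008) proved identifiability for gamma rates, and Chai and Housworth (2011) added invariable sites, in both cases with one stationary, reversible rate matrix on the whole tree. For the general Markov model, Allman and Rhodes (2008) treated invariable sites and Rhodes and Sullivant (2012) treated finite mixtures with unrelated components. Kagy and Sullivant (2025) extended the latter approach to other model structures. These theorems do not locate the root. To our knowledge, identifiability of the general model with continuous gamma rates was unknown even for the unrooted topology.

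We show that rate heterogeneity makes the root of the general model identifiable. Theorem 3.1 states that, with gamma rates and at least five taxa, the rooted topology and every parameter are almost everywhere determined by the distribution of a column. The reason is simple. In the standard formulation, fast and slow sites have the same composition at the root. A non-stationary process then pulls their compositions apart, and reversing edges cannot bring them together again at another node. The link between slow sites and estimates of ancestral composition has been noticed in data (Gowri-Shankar and Rattray 2006).

The difficulty is that site rates are not observed. A gamma mixture has infinitely many components, so finite tensor decompositions do not apply. Its parametrisation is transcendental, so the usual comparison of algebraic varieties does not apply either. We overcome this with the differential forms that Ax (1971) used to prove the functional version of Schanuel's conjecture. They convert a hypothetical second parametrisation into a first-order condition on a single model, which we then rule out.

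Section 2 fixes notation. Section 3 proves identifiability, first for observed rates, then for gamma rates, and finally for finitely many rate classes. Section 4 deduces consistency, and Section 5 discusses the scope of the results.

## 2 Rates Across Sites on Trees: Definitions and Notation

Let $T$ be a set of $n$ taxa, and let the states be $1,\dots,\kappa$ with $\kappa\ge4$. This includes nucleotides and amino acids.

A *rooted topology* is a rooted tree whose terminal nodes are the taxa and whose internal nodes each have two children. The names of internal nodes are ignored. There are $n$ *terminal edges* and $n-2$ *internal edges*, all directed away from the root. A *side* is the set of taxa on one side of an edge. The sides determine the unrooted topology.

A *substitution model* consists of a rooted topology, a probability row vector $\pi$, and a rate matrix $Q^e$ for each edge $e$. A rate matrix has non-negative off-diagonal entries and satisfies $Q^e\mathbf 1=0$, where $\mathbf 1$ is the column of ones. Edge lengths are absorbed into the $Q^e$. The model is *positive* if $\pi$ and all off-diagonal entries are positive.

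At a site with rate $r\ge0$, the root state has distribution $\pi$ and edge $e$ has transition matrix $\exp(rQ^e)$. We write $p(r)$ for the joint distribution of the states of the taxa, regarded as a tensor in $(\mathbb C^\kappa)^{\otimes T}$. We write $\pi^m(r)$ for the distribution at node $m$, and $J^{ab}(r)$ for the joint probability matrix of taxa $a$ and $b$. Note that $p(0)$ gives mass $\pi(s)$ to the constant pattern $s$.

Each site draws its own rate, so the columns of an alignment are independent with distribution
$$P=\mathbb E\,p(r).$$
In a *gamma model*, $r=0$ with probability $\nu$, and otherwise $r$ is gamma distributed with mean one and shape $\alpha>0$. There are two versions: $+\Gamma$, in which $\nu=0$, and $+\mathrm I+\Gamma$, in which $\nu\in[0,1]$ is a parameter. We fix either version throughout. The number $N$ of numerical parameters is $(2n-2)\kappa(\kappa-1)+\kappa$ in the first and one more in the second. "Almost every" refers to Lebesgue measure.

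A *product tensor* is a tensor product of vectors, possibly zero. The *flattening* of a tensor along $A\subset T$ is the matrix with rows indexed by patterns on $A$ and columns indexed by patterns on $T\setminus A$. The entrywise product of vectors is written $\circ$.

## 3 Identifiability of the Root and the Full Model

### 3.1 Identifiability When the Rate Is Observed

We first suppose that $p(r)$ is known for every $r$. The root can then be found from the log-determinants that underlie the distances of Lake (1994) and Steel (1994).

**Lemma 3.1.** *In a positive model, let $m$ be the most recent common ancestor of taxa $a\ne b$, and put $H^m(r)=\log\det\operatorname{diag}\pi^m(r)$. Then*
$$\log\det J^{ab}(r)=H^m(r)+r\sum_{e\in\mathrm{path}(a,b)}\operatorname{tr}Q^e.\tag{3.1}$$
*This is an affine function of $r$ if and only if $\pi Q^e=0$ for every edge $e$ between the root and $m$.*

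*Proof.* We have $J^{ab}=(P^{ma})^\intercal\operatorname{diag}(\pi^m)P^{mb}$, where $P^{ma}$ and $P^{mb}$ are the transition matrices from $m$ to $a$ and $b$. Taking determinants gives (3.1). If the stated condition holds, then $\pi^m(r)=\pi$ and (3.1) is affine.

Conversely, suppose that (3.1) is affine and that $m$ is not the root. Let $e$ be the edge entering $m$. As $r\to\infty$, every row of $\exp(rQ^e)$ tends to the positive stationary distribution of $Q^e$, and hence so does $\pi^m(r)$. Thus $H^m$ is bounded and affine, so it is constant.

The entries of $\pi^m(r)$ are therefore entire functions of exponential type whose product is a non-zero constant. None has a complex zero, so by Hadamard's factorisation theorem each has the form $Ce^{\gamma r}$. Each has a positive limit, so $\pi^m(r)=\pi$ for all $r$. Letting $r\to\infty$ shows that $\pi Q^e=0$. The distribution at the parent of $m$ is then $\pi\exp(-rQ^e)=\pi$, and we repeat this last argument up to the root. ∎

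**Proposition 3.1.** *Take a positive model, let $f$ and $g$ be the edges leaving the root, and put $\Pi=\operatorname{diag}\pi$ and $G=\Pi^{-1}(Q^f)^\intercal\Pi+Q^g$. Assume that*

- (A) *$\pi Q^f\neq0$ and $\pi Q^g\ne0$;*
- (B) *$\mathbf 1,G\mathbf 1,\dots,G^{\kappa-1}\mathbf 1$ are linearly independent.*

*Then no other positive model has the same $p(r)$ for all $r\geq 0$. Assumption (B) is needed only to determine $Q^f$ and $Q^g$.*

*Proof.* The tensor $p(0)$ determines $\pi$. Consider a non-constant pattern with state $t$ on $A\subset T$ and state $s$ elsewhere. Its probability has positive derivative at $r=0$ exactly when $A$ is a side. This determines the unrooted topology.

By Lemma 3.1 and (A), $\log\det J^{ab}$ is affine exactly for the pairs separated by the root. In a competing model it is affine for every pair separated by that model's root. If the two roots divided $T$ differently, some pair would be separated by the second and not by the first. So the rooted topologies agree.

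If $A$ is the set of taxa below an edge $e\notin\{f,g\}$, the derivative above equals $\pi(s)Q^e(s,t)$. This determines $Q^e$.

Now take $a$ below $f$ and $b$ below $g$, and multiply $J^{ab}$ by the inverses of the known matrices. We obtain $\exp(r(G-Q^g))\exp(rQ^g)$, whose expansion begins
$$I+rG+\tfrac12r^2\left(G^2+GQ^g-Q^gG\right).$$
Hence $G$ is determined, and the difference $X$ between two candidates for $Q^g$ commutes with $G$. Since $X\mathbf 1=0$, we have $XG^j\mathbf 1=0$ for all $j$, and (B) gives $X=0$. Finally, $G$ and $Q^g$ determine $Q^f$. ∎

**Remark 3.1.** Both assumptions hold almost everywhere. For (B), it suffices to show that a rational determinant is not identically zero, so we may ignore signs. With $\pi$ uniform, $G$ ranges over all matrices satisfying $\mathbf 1^\intercal G\mathbf 1=0$. Take one that cyclically permutes an orthogonal basis containing $\mathbf 1$.

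### 3.2 Spectral Coordinates for Gamma Models

Consider a parameter value at which each $Q^e$ has distinct eigenvalues and no left eigenvector with first entry zero. Write
$$Q^e=-\alpha\sum_{l=0}^{\kappa-1}\mu^e_l\,v^e_l\,w^e_l,$$
where the rows $w^e_l$ and the columns $v^e_l$ are dual bases. We normalise by
$$\mu^e_0=0,\qquad w^e_0\mathbf 1=1,\qquad w^e_l\mathbf 1=0\ \text{ and }\ w^e_l(1)=1\quad(l\ge1),$$
so that $v^e_0=\mathbf 1$. There are $D=(2n-2)(\kappa-1)$ free numbers $\mu^e_l$.

These numbers, the free entries of $\pi$ and the $w^e_l$, and the rate parameters form *spectral coordinates* $\theta=(\theta_1,\dots,\theta_N)$. They are holomorphic coordinates on a polydisc $U$ in the complexified parameter space. Let $F$ be the field of meromorphic functions on $U$, and let $K_0=\mathbb C(\theta)$. The $v^e_l$ have entries in $K_0$. For $l\ge1$ the direction of $v^e_l$ is generic, since a generic basis beginning with $\mathbf 1$ can be rescaled to satisfy the normalisation. In particular, no entry of $v_l^e$ is zero in $K_0$.

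A *labelling* $i$ assigns a label $i_e\in\{0,\dots,\kappa-1\}$ to each edge. Let $x(i)$ be its restriction to the terminal edges, which we index by their taxa. For an internal node $m$ with entering edge $e$ and leaving edges $f,g$, put
$$\tau_m(i)=w^e_{i_e}\left(v^f_{i_f}\circ v^g_{i_g}\right),$$
with $\pi$ in place of $w^e_{i_e}$ at the root. Define
$$c_i=\prod_m\tau_m(i),\qquad u_i=1+\sum_e\mu^e_{i_e},\qquad E_x=\bigotimes_{a\in T}w^a_{x_a}.$$
The $E_x$ form a basis of product tensors. Expanding each transition matrix gives
$$p(r)=\sum_ic_i\,e^{-r\alpha(u_i-1)}E_{x(i)}.\tag{3.2}$$

The values of $\pi$, and those of $w^e_0$, span all row vectors. The values of $w^e_l$ for $l\ge1$ span the annihilator of $\mathbf 1$. It follows that $\tau_m(i)$ vanishes identically exactly when $i_e\ne0$ and $i_f=i_g=0$. Call $i$ *admissible* if this happens at no node, and let $S$ be the set of non-zero admissible labellings. Any labelling that is zero on the internal edges is admissible, so $|S|\ge\kappa^n-1$. The only admissible labelling with $x(i)=0$ is $i=0$, and $c_0=1$.

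For genuine rate matrices $\operatorname{Re}u_i\ge1$, so we may assume that $\operatorname{Re}u_i>0$ on $U$. Using the principal logarithm, put
$$\ell_i=\log u_i,\qquad y_i=e^{-\alpha\ell_i},\qquad z_i=(1-\nu)c_iy_i.$$
Integrating (3.2) against the rate distribution gives
$$P=\nu p(0)+(1-\nu)E_0+\sum_{i\in S}z_iE_{x(i)}.\tag{3.3}$$

**Lemma 3.2.** *The functions $\ell_i$ and $y_i$, for $i\in S$, are algebraically independent over $K_0$.*

*Proof.* Take a polynomial relation with coefficients polynomial in $\theta$. The hyperplanes $u_i=0$ are distinct, so there is a loop in their complement with any prescribed winding numbers $k_i\in\mathbb Z$. Let $\varpi$ be the period of the exponential function. Continuation along the loop replaces $(\ell_i,y_i)$ by $(\ell_i+\varpi k_i,\ y_ie^{-\varpi\alpha k_i})$ and preserves the relation.

Fix $\theta$ with $\alpha\notin\mathbb Q$. The sequences $k\mapsto k^ae^{-\varpi\alpha bk}$, for integers $a,b\ge0$, are linearly independent. Applying this to each $i$ in turn shows that the polynomial is zero at this $\theta$. Such $\theta$ are dense, so the relation is trivial. ∎

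### 3.3 A Rigidity Lemma

The next lemma says that a first-order change of the parameters cannot be reduced to a product tensor by rescaling the terms of (3.3). It is the main step towards Theorem 3.1.

**Lemma 3.3.** *Let $n\ge5$. Let $\xi=\sum_h\xi_h\,\partial/\partial\theta_h$ with $\xi_h\in F$, and let $\sigma_i\in\mathbb C(\alpha)$ for $i\in S$. If*
$$R=\xi P+\sum_{i\in S}\sigma_iz_iE_{x(i)}$$
*is a product tensor over $F$, then $\xi=0$.*

*Proof.* Put
$$\beta_i=\sigma_i+\frac{\xi z_i}{z_i}=\sigma_i-\frac{\xi\nu}{1-\nu}+\sum_m\frac{\xi\tau_m(i)}{\tau_m(i)}-\ell_i\,\xi\alpha-\alpha\frac{\xi u_i}{u_i}.\tag{3.4}$$
By (3.3),
$$\sum_{i\in S}z_i\left(\beta_iE_{x(i)}+\xi E_{x(i)}\right)=R-\xi\big(\nu p(0)+(1-\nu)E_0\big).\tag{3.5}$$

Let $K_1=K_0(\ell_i:i\in S)$. Let $K_2$ be generated over $K_1$ by the $\xi_h$ and the entries of $R$, and let $t$ be its transcendence degree over $K_1$. Equation (3.5) is a linear system over $K_2$ satisfied by the $z_i$. By Lemma 3.2, the $z_i$ have transcendence degree at least $|S|-t$ over $K_2$. Hence *the system has rank at most $t$*.

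A product tensor depends on $n(\kappa-1)+1$ parameters. Since $n\geq5$ and $\kappa\geq4$,
$$t+1\le N+n(\kappa-1)+2\le(2n-2)\kappa^2<\kappa^{n-1}.\tag{3.6}$$
We show that $\xi$ annihilates each group of coordinates in turn.

*Step 1: eigenvectors on terminal edges.* Expand $\xi w^a_l$ in the basis $w^a_0,\dots,w^a_{\kappa-1}$, and suppose that some $w^a_{l'}$ with $l'\ne l$ has coefficient $B\neq0$. Write (3.5) in the basis $E_x$. Keep the rows with $x_a=l'$, and keep the columns $i\in S$ that have $i_a=l$ and vanish on the internal edges.

Each retained column has exactly one non-zero entry. It equals $B$ and lies in the row obtained from $x(i)$ by changing the label of $a$ to $l'$. The rank is therefore at least $\kappa^{n-1}-1>t$, a contradiction. So $\xi w^a_l$ is a multiple of $w^a_l$, and the normalisation forces $\xi w^a_l=0$. Thus $\xi E_x=0$ for all $x$.

Call $x$ *good* if $x\ne0$ and $\beta_i=0$ for all $i\in S$ with $x(i)=x$, and call those labellings good as well. The rank of (3.5) is now the number of non-zero $x$ that are not good. So at most $t+1$ values of $x$ are not good.

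For a taxon $a$, the values of $x$ fall into $\kappa^{n-1}$ *lines*, on each of which only $x_a$ varies. By (3.6), each taxon has a line that is entirely good.

*Step 2: the shape parameter.* Suppose that $\xi\alpha\ne0$. By (3.4), the vector $(\ell_i)$ indexed by good labellings is an $F$-linear combination of $N$ vectors with entries in $K_0$. These are $(\sigma_i)$ and one vector for each coordinate other than $\alpha$. There are more than $\kappa^n-\kappa^{n-1}>N$ good labellings, so the $\ell_i$ satisfy a non-trivial linear relation over $K_0$. This contradicts Lemma 3.2. Hence $\xi\alpha=0$.

We can now improve (3.6). For any edge $e$ there are $\kappa$ good labellings that differ only on $e$. If $e$ is terminal, use a good line and label the internal edges zero. If $e$ is internal, choose a taxon $b$ below it and a good $x$ with $x_b=1$. Give label 1 to the edges on the path from the lower end of $e$ to $b$, and label zero to all other internal edges except $e$. Every label on $e$ is then admissible.

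Subtracting values of $\xi u_i$ within this family gives each $\xi\mu^e_l$. By (3.4), these therefore lie in the field generated over $K_0$ by $\xi\nu$, $\xi\pi$ and the $\xi w^e_l$ on internal edges. Counting these generators and the parameters of $R$ gives
$$t+1\le(n-2)(\kappa-1)^2+(n+1)(\kappa-1)+3\le(n-2)\kappa^2<\kappa^{n-2}.$$
Consequently, any two taxa $a,b$ have a *good plane*: a set of $\kappa^2$ good values of $x$ on which only $x_a$ and $x_b$ vary.

*Step 3: the eigenvalues.* Call two edges *distant* if they share no node and at least one is terminal. For distant $e,f$, fix $\kappa^2$ good labellings that differ only on $e$ and $f$. If both edges are terminal, use their good plane and label the internal edges zero. If $e$ is internal, choose a taxon $b$ below $e$ other than the taxon of $f$. Then use the construction of Step 2 within a good plane for these two taxa.

For a function $\phi$ on this family and labels $l,l'\ge1$, put
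$$\Delta^{ef}_{ll'}\phi=\phi(l,l')-\phi(l,0)-\phi(0,l')+\phi(0,0).$$
No $\tau_m$ depends on both labels. Put $\eta^e_l=\xi\mu^e_l$ and $\eta_i=\sum_e\eta^e_{i_e}$. Then (3.4) gives
$$\Delta^{ef}_{ll'}(\eta_i/u_i)=\psi^{ef}_{ll'},\qquad\text{where }\ \psi^{ef}_{ll'}=\alpha^{-1}\Delta^{ef}_{ll'}\sigma_i\in\mathbb C(\alpha).$$
Write this linear system as $M(\mu)\eta=\psi$. The matrix $M$ has $D$ columns, and its entries are rational in $\mu$.

The mixed differences of $\eta_i$ vanish, so the limit $M_1(\mu)=\lim_{\epsilon\to0}-\epsilon^{-1}M(\epsilon\mu)$ exists. Expanding $1/u_i$ shows that $M_1$ sends a vector with entries $\mu^e_l\zeta^e_l$ to the vector with entries
$$\mu^e_l\mu^f_{l'}\left(\zeta^e_l+\zeta^f_{l'}\right).\tag{3.7}$$

We claim that $M_1$ is injective. Suppose that (3.7) always vanishes. Since $n\ge5$, there are three pairwise distant terminal edges, and the equations among them force $\zeta=0$ on all three. Every other terminal edge is distant from one of these. Every internal edge meets at most three terminal edges, so it is distant from some terminal edge. Hence $\zeta=0$. It follows that $M$ is injective too.

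Because the system has a solution, the minors of order $D+1$ of $(M\mid\psi)$ vanish identically in $\mu$ and $\alpha$. Taking the limit above, so do those of $(M_1\mid\psi)$. Thus $\psi$ has the form (3.7) for some $\zeta$, and therefore
$$\frac{\psi^{ef}_{ll'}}{\mu^e_l\mu^f_{l'}}-\frac{\psi^{ef}_{lk'}}{\mu^e_l\mu^f_{k'}}-\frac{\psi^{ef}_{kl'}}{\mu^e_k\mu^f_{l'}}+\frac{\psi^{ef}_{kk'}}{\mu^e_k\mu^f_{k'}}=0$$
for non-zero labels $k\ne l$ and $k'\ne l'$. The four reciprocal monomials are linearly independent over $\mathbb C(\alpha)$, so $\psi=0$. Hence $\eta=0$.

*Step 4: the remaining eigenvectors and $\pi$.* We work from the taxa towards the root. Let $m$ be an internal node with leaving edges $f,g$, and suppose that $\xi$ annihilates the eigenvectors on every edge below $m$. If $m$ is the root, let $w=\pi$. Otherwise let $w=w^e_l$, where $e$ enters $m$ and $l$ is any label. We show that $\xi w=0$.

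Choose taxa $a$ below $f$ and $b$ below $g$, and a good plane for them. Label the whole path from $m$ to $a$ by $j$, and the whole path from $m$ to $b$ by $k$. Label $e$ by $l$, if there is such an edge, and label the other internal edges zero. This labelling is admissible, and so good, unless $w\mathbf 1=0$ and $j=k=0$.

In (3.4), the nodes strictly below $m$ contribute nothing. The remaining nodes other than $m$ contribute terms independent of $j$ and $k$. So there are $\gamma\in F$ and $\sigma_{jk}\in\mathbb C(\alpha)$ such that $\hat w=\gamma w-\xi w$ satisfies
$$\hat w\left(v^f_j\circ v^g_k\right)=\sigma_{jk}\,w\left(v^f_j\circ v^g_k\right)\quad\text{for all }j,k.\tag{3.8}$$
In the inadmissible case both sides are zero, whatever value we give to $\sigma_{00}$.

Write $v^g_1=\sum_jt_jv^f_j$. Each $t_j=w^f_jv^g_1$ is non-zero in $K_0$. Comparing the cases $(j,0)$ and $(0,1)$ of (3.8) gives
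$$w\sum_jt_j(\sigma_{j0}-\sigma_{01})v^f_j=0.$$
The sum does not involve the coordinates of $w$. If $w\mathbf 1=1$, the sum must therefore be zero. If $w\mathbf 1=0$, it must be a multiple of $v^f_0=\mathbf 1$. In either case $\sigma_{j0}=\sigma_{01}$ whenever $wv^f_j\neq0$. By (3.8), $\hat w=\sigma_{01}w$. Thus $\xi w$ is a multiple of $w$, and the normalisation gives $\xi w=0$.

*Step 5: invariable sites.* Only $\xi\nu$ remains. By (3.5), the coefficient of $E_x$ in $R$ for good $x$ is
$$(\xi\nu)\sum_s\pi(s)\prod_{a\in T}v^a_{x_a}(s).$$
On a good plane the sums form an invertible matrix, since it is a product of two eigenvector matrices and a non-singular diagonal matrix. The coefficients of a product tensor on a plane form a matrix of rank at most one. Hence $\xi\nu=0$. ∎

### 3.4 The Gamma Mixture Determines the Model

We can now state the main result.

**Theorem 3.1.** *Let $\kappa\ge4$ and $n\ge5$, and take either the $+\Gamma$ or the $+\mathrm I+\Gamma$ model. For every rooted topology and almost every value of the parameters, no other choice of rooted topology and parameters gives the same distribution $P$. That is, $P$ determines the rooted topology, $\pi$, every $Q^e$, $\alpha$ and $\nu$.*

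**Remark 3.2.** Only the generating parameters need be generic. A competing model may have repeated eigenvalues, zero entries or zero rate matrices, so multifurcating competitors are excluded as well. The conclusion also rules out relabelled hidden states and alternative matrix logarithms, and it determines the two rate matrices at the root separately.

If the theorem failed, two parametrisations would describe the same open piece of the set of distributions. The following proposition deals with that situation.

**Proposition 3.2.** *Let $n\geq5$. Let $\theta$ and $\theta'$ be spectral coordinates for two rooted topologies, possibly equal. Suppose that a biholomorphic map identifies $U$ with an open set in the domain of $\theta'$, and that $P=P'$ throughout $U$. Then $\alpha=\alpha'$, $\nu=\nu'$ and $p(r)=p'(r)$ for all $r$, throughout $U$.*

*Proof.* Primes refer to the second model, and all functions are regarded as elements of $F$. Put $K_0'=\mathbb C(\theta')$. Let $\Omega$ be the $F$-vector space of Kähler differentials of $F$ over $K_0'$, with universal derivation $\mathrm d$. Elements of $F$ are algebraically independent over $K_0'$ if and only if their differentials are linearly independent (Eisenbud 1995, Theorem 16.14). The map $\mathrm d$ respects algebraic identities, but need not obey the chain rule for the exponential.

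We use two observations of Ax (1971). Each $\partial=\partial/\partial\theta'_h$ preserves $K_0'$, and so acts on $\Omega$ by
$$\partial(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g).$$
Let $\Omega^0$ be the complex vector space of elements annihilated by all these operators.

First, for holomorphic $g$ the form
$$\omega(g)=e^{-g}\,\mathrm d(e^g)-\mathrm dg$$
lies in $\Omega^0$, because $\partial\omega(g)=\mathrm d(e^{-g}\partial e^g-\partial g)=0$.

Second, elements of $\Omega^0$ that are independent over $\mathbb C$ are independent over $F$. Indeed, take a shortest relation over $F$, scaled to have one coefficient equal to 1. Applying any $\partial$ gives a shorter relation, so all the coefficients are constant.

*Step 1: $\theta$ is algebraic over $K_0'$.* Put $\varepsilon_i=\omega(-\alpha\ell_i)$ and $\rho_i=\omega(\ell_i)$, and define $\varepsilon'_j,\rho'_j$ in the same way. Then
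$$\frac{\mathrm dy_i}{y_i}=\varepsilon_i+\alpha\rho_i-\ell_i\,\mathrm d\alpha-\alpha\frac{\mathrm du_i}{u_i}.$$
Apply $\mathrm d$ to $P=P'$, using (3.3) and $\mathrm d\theta'=0$. This gives
$$\sum_h\frac{\partial P}{\partial\theta_h}\,\mathrm d\theta_h+\sum_{i\in S}z_iE_{x(i)}(\varepsilon_i+\alpha\rho_i)=\sum_{j\in S'}z'_jE'_{x(j)}(\varepsilon'_j+\alpha'\rho'_j).\tag{3.9}$$

We have $\rho'_j=-\mathrm d\ell'_j$ and $\varepsilon'_j+\alpha'\rho'_j=\mathrm dy'_j/y'_j$. So the $\varepsilon'_j$ and $\rho'_j$ are independent, by Lemma 3.2. Extend them to a complex basis of $\Omega^0$, and extend that to an $F$-basis of $\Omega$. Let $\lambda$ be any coordinate functional of this basis.

The functional $\lambda$ is non-zero on at most one of the primed forms, so it sends the right side of (3.9) to a product tensor. It takes complex values on $\Omega^0$, so it sends the left side to the expression in Lemma 3.3, with
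$$\xi_h=\lambda(\mathrm d\theta_h),\qquad\sigma_i=\lambda(\varepsilon_i)+\alpha\lambda(\rho_i).$$
That lemma gives $\lambda(\mathrm d\theta_h)=0$. As $\lambda$ was arbitrary, $\mathrm d\theta_h=0$ for every $h$.

Thus $K=\mathbb C(\theta,\theta')$ is algebraic over $K_0'$. It is also algebraic over $K_0$, which has the same transcendence degree $N$. In particular, $\mathrm d$ vanishes on $K$, and Lemma 3.2 holds over $K$ for each model.

*Step 2: the terms of the two expansions agree.* The $\varepsilon_i$ and $\rho_i$ are now independent too. Choose an $F$-linear functional, complex-valued on $\Omega^0$, that is 1 on $\varepsilon_i$ and zero on the other unprimed forms. Composing it with $\mathrm d$ gives a $K$-linear derivation $\delta_i$. This derivation fixes $y_i$, annihilates the other unprimed $y$'s, and sends each $y'_j$ into $Ky'_j$. Define $\delta'_j$ symmetrically.

Applying $\delta_i$ to $P=P'$ gives
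$$z_iE_{x(i)}=\sum_jb_jz'_jE'_{x(j)},\qquad b_j\in K,$$
and some $b_j$ is non-zero. Applying the corresponding $\delta'_j$ shows that $y'_j\in Ky_i$. By symmetry and Lemma 3.2, this defines a bijection $i\leftrightarrow j$ between $S$ and $S'$. Comparing coefficients of $1$ and the $y_i$ in (3.3) gives
$$z_iE_{x(i)}=z'_jE'_{x(j)},\qquad\nu p(0)+(1-\nu)E_0=\nu'p'(0)+(1-\nu')E'_0.\tag{3.10}$$

*Step 3: the exponents agree.* Let $\mathcal L$ be the complex span of the holomorphic functions $g$ with $e^g\in K$. For such a function $\mathrm dg=-\omega(g)$, so $\mathrm d\mathcal L\subset\Omega^0$.

If $g\in\mathcal L$ and $\mathrm dg=0$, then $g$ is constant. To see this, note that $g$ is algebraic over $K_0$, and restrict to a general line meeting $U$. There $g$ and the finitely many elements of $K$ involved become meromorphic functions on a compact Riemann surface. The ordinary differential of $g$ is a combination of logarithmic differentials, so its poles are at most simple. Hence $g$ has no poles and is constant on the line.

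It follows that a complex basis of $\mathcal L$ containing 1 is linearly independent over $K$, as we see by applying $\mathrm d$ to a relation. This is a form of Ostrowski's theorem on logarithms. So a $K$-linear relation among elements of $\mathcal L$ remains true when a complex linear functional is applied to those elements.

For $i\leftrightarrow j$, the function $g=\alpha\ell_i-\alpha'\ell'_j$ lies in $\mathcal L$. Applying a functional that is 1 on $\ell_i$ gives
$$\alpha=q\alpha'+q_0,\qquad q,q_0\in\mathbb C.$$
Since $\alpha$ and $\alpha'$ are non-constant, $q\ne0$, and $q,q_0$ do not depend on $i$. Now $\alpha'(q\ell_i-\ell'_j)=g-q_0\ell_i$. Applying arbitrary functionals shows that $\ell'_j=q\ell_i$. Hence $u'_j=u_i^q$.

The functions $1$ and $u'_j$ span a complex space of dimension at most $D+1$, so the same is true of $1$ and the $u_i^q$. Continue the latter functions to $\mu=0$ within the convex region where all $\operatorname{Re}u_i>0$. Their first-order Taylor polynomials span all affine functions of $\mu$, because each $\mu^e_l$ is a difference of two admissible $u_i$. An element of their span is therefore determined by its first-order Taylor polynomial. Taking $s=\mu^a_1$ and $t=\mu^b_1$ for distinct taxa $a,b$, we conclude that
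$$(1+s+t)^q-(1+s)^q-(1+t)^q+1=0.$$
The coefficient of $st$ is $q(q-1)$, so $q=1$ and $u'_j=u_i$.

Evaluate the first equation of (3.10) at the pattern $(1,\dots,1)$. It expresses $u_i^{q_0}$ as a product of integer powers of $1-\nu$, the $\tau_m(i)$, the $w^a_0(1)$, and their primed counterparts. As $i$ varies, the total number of these factors is at most
$$2\left(1+(n-1)\kappa^3+n\right)<\kappa^n-1\le|S|.$$
If $q_0\ne0$, Lemma 3.2 makes the $|S|$ functions $u_i^{q_0}$ multiplicatively independent, which is impossible. Hence $\alpha=\alpha'$.

*Step 4: conclusion.* Equations (3.2) and (3.10) now give
$$\nu p(0)+(1-\nu)p(r)=\nu'p'(0)+(1-\nu')p'(r)\quad\text{for all }r.$$
Setting $r=0$ gives $p(0)=p'(0)$. Then (3.10) becomes
$$(\nu'-\nu)p(0)=(1-\nu)E_0-(1-\nu')E'_0.$$
When flattened along one taxon, the right side has rank at most two, while $p(0)$ has rank $\kappa$. So $\nu=\nu'$, and therefore $p(r)=p'(r)$. ∎

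*Proof of Theorem 3.1.* On each topology, $P$ is a real analytic function of the parameters, and it extends analytically across the boundary values of $\pi$, $Q^e$ and $\nu$. Call a parameter value *regular* if it is interior, satisfies (A) and (B), admits spectral coordinates, and gives the Jacobian of $P$ rank $N$.

Lemma 3.3 with $\sigma=0$ and $R=0$ shows that the Jacobian has rank $N$ over $F$. So each of the last three conditions fails only within the zero set of a non-zero analytic function. Almost every value is therefore regular.

The map $P$ is locally Lipschitz. Hence the non-regular values, on all topologies, have an image of zero $N$-dimensional Hausdorff measure. Near a regular value $P$ is bi-Lipschitz onto its image. So the regular values that have a non-regular competitor form a null set.

Now take two distinct regular models $\theta_0$ and $\theta'_0$ with the same distribution. A small neighbourhood $V'$ of $\theta'_0$ is mapped diffeomorphically onto an analytic submanifold. Near the common distribution, this submanifold is the zero set of an analytic map $\Psi$. Choose a connected neighbourhood $V$ of $\theta_0$ on which $\Psi\circ P$ is defined.

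Suppose that $\Psi\circ P$ vanishes on $V$. Then $(P')^{-1}\circ P$ is an analytic local diffeomorphism taking $\theta_0$ to $\theta'_0$, and it extends to a biholomorphic map between complex neighbourhoods. Proposition 3.2 shows that the two models have the same $\alpha$, $\nu$ and $p(r)$. Proposition 3.1 then shows that they are identical, a contradiction.

So $\Psi\circ P$ vanishes only on a null subset of $V$, and only points of that subset have a competitor in $V'$. Countably many products $V\times V'$ cover all such pairs $(\theta_0,\theta'_0)$, which completes the proof. ∎

### 3.5 Finitely Many Rate Classes

Software usually works with finitely many rates, either estimated freely or obtained by discretising a gamma distribution. The root remains identifiable in that setting.

**Theorem 3.2.** *Fix distinct rates $r_1,\dots,r_k\ge0$ with positive probabilities, and assume that at least two of the rates are positive. Let $h=\lceil\log_\kappa k\rceil$ and $n\ge6h+7$. For every rooted topology and almost every $\pi$ and $(Q^e)$, any model with at most $k$ rate classes that gives the same $P$ has the same rooted topology. The rates and class probabilities of the competing model are unrestricted.*

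For nucleotides with the customary four classes, thirteen taxa suffice. The assumption of two positive rates cannot be removed.

**Example 3.1.** Suppose that the only rates are 1 and possibly 0, and let $n\geq3$. Let $Q$ be a Jukes–Cantor rate matrix. Take any model with $\pi$ near uniform and every $Q^e$ near $Q$.

Suppress the root and choose any other edge $\{m,m'\}$. Let $J$ be the joint distribution at its ends for rate 1. Insert a new root on this edge, with distribution $\pi$ and with transition matrices
$$P_1=e^{Q/2}+\mathbf 1\left(\pi^m(1)-\pi e^{Q/2}\right),\qquad P_2=\Pi^{-1}(P_1^\intercal)^{-1}J$$
to $m$ and $m'$. Since $\pi P_1=\pi^m(1)$, both have unit row sums, and $P_1^\intercal\Pi P_2=J$. On the other edges, use the original conditional distributions directed away from the new root.

Every one of these matrices is near $e^{Q/2}$, $e^Q$ or $e^{2Q}$, so its principal logarithm is a rate matrix. The new model has the same $p(0)$ and $p(1)$. Thus every rooting fits exactly on an open set of parameters, and invariable sites alone do not identify the root.

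*Proof of Theorem 3.2.* We first separate the classes, following the method of Rhodes and Sullivant (2012). Their genericity conditions must be checked afresh because our classes share their rate matrices.

Let $m$ be an internal node, and let $A$ be a set of taxa in one component of the tree with $m$ removed. Write $g^A_{is}$ for the distribution on $A$ given class $i$ and state $s$ at $m$. We claim that the following hold almost everywhere.

- (i) If $|A|\ge h+1$, the $k\kappa$ vectors $g^A_{is}$ are linearly independent. If $|A|=1$, they are distinct.
- (ii) If $A\subset T$ is not a side, and both $A$ and its complement have at least $h+2$ taxa, then the flattening of $P$ along $A$ has rank greater than $k\kappa$.

In terms of joint probabilities, each claim is the non-vanishing of minors that are entire in the parameters. It suffices to give one example, and we may ignore the signs of rate matrix entries. Take $\pi$ uniform. Let $Q^*$ have zero row sums, eigenvalues $0,-1,\dots,1-\kappa$, and right eigenvectors with no zero entries.

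For (i), put $Q^*,\kappa Q^*,\dots,\kappa^{h-1}Q^*$ on $h$ terminal edges of $A$, and zero on all other edges. A remaining taxon of $A$ displays $s$. For fixed $s$, contracting the $h$ chosen taxa with eigenvectors gives, up to non-zero column factors, the Vandermonde matrix $(e^{-r_ij})$ with $0\le j<\kappa^h$. This has rank $k$. For $|A|=1$, instead put a Jukes–Cantor matrix on the single terminal edge.

For (ii), some edge has taxa from both $A$ and its complement on each side, because the tree is binary. Give that edge a positive rate matrix. Use the preceding construction on $h$ taxa of $A$ and $h$ taxa of its complement, leaving an unused taxon from each set on each side of the edge. Put zero on the other edges. The unused taxa display the states at both ends of the edge, so the flattening has rank at least $(k-1)\kappa^2>k\kappa$.

Now take a positive generating model satisfying (i) and (ii), and a competitor. In the competitor's tree, every side with more than one taxon is a disjoint union of two sides. Choose a minimal side $A$ with $|A|\ge2h+3$, and within its complement a minimal side $B$ with $|B|\ge h+2$. Then $|A|\le4h+4$ and $|B|\le2h+2$, so some taxon $c$ lies in neither. Also, $A$ properly contains a side $A_1$ with $|A_1|\ge h+2$. Flattenings along the competitor's sides have rank at most $k\kappa$. By (ii), $A$, $A_1$ and $B$ are sides of both trees.

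Each tree has a node $m$ separating $A$, $B$ and $c$. In each model, the distribution on these taxa is therefore a sum of at most $k\kappa$ multiples of products $g^A_{is}\otimes g^B_{is}\otimes g^c_{is}$. We use a special case of the theorem of Kruskal (1977): if the first factors of such a sum are independent, the second factors are independent, and the third factors are pairwise non-proportional, then any decomposition with no more terms has the same terms. By (i), the two models have the same $k\kappa$ terms.

For a side $C$, let $Y_i(C)$ be the span of the class-$i$ distributions on $C$ given the state at the far end of an edge that cuts off $C$. Its dimension is at most $\kappa$. In the generating model, (i) shows that the spaces $Y_i(A_1)$ are independent, as are the $Y_i(A)$.

Flatten $g^A_{is}$ along $A_1$. Its column space is a non-zero subspace of $Y_i(A_1)$. It is the whole space if $r_i>0$, because then a taxon in $A_1$ and a taxon in $A\setminus A_1$ have an invertible conditional joint matrix. The $\kappa$ terms of a competing class have column spaces within one space of dimension $\kappa$. So a competing class that contains a term of a positive-rate class $i$ consists of exactly the terms of class $i$. There is at most one class of rate zero, so all the classes correspond.

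In either model, the flattening of class $i$ along $A$ has its columns in $Y_i(A)=\operatorname{span}_s g^A_{is}$. These spaces are independent, so the corresponding weighted components are equal. After renumbering,
$$p(r_i)=p'(r'_i)\quad\text{for all }i.$$

It remains to find the root. Let $r_1,r_2>0$. For distinct taxa define the vector
$$Z(a,b;c)=\Big(\log\det J^{ac}(r_i)-\log\det J^{bc}(r_i)\Big)_{i=1,2}.$$
Write $ab|c$ if $a$ and $b$ have a common ancestor that is not an ancestor of $c$. If $ab|c$ holds in the competitor, the $H$ terms in (3.1) cancel, and $Z(a,b;c)$ is a multiple of $(r'_1,r'_2)$. The formula applies to the competitor because these determinants are positive.

If the rooted topologies differ, there are taxa with $ab|c$ in the competitor and $ac|b$ in the generating tree. Choose a second triple $a'b'|c'$ of the competitor that avoids $a$. Then
$$\det\big(Z(a,b;c),\,Z(a',b';c')\big)=0.\tag{3.11}$$
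There are finitely many such analytic conditions on the generating parameters, so it suffices to show that none holds identically.

Suppose that (3.11) does. Rescaling the terminal edge of $a$ changes the first vector by a non-zero multiple of $(r_1,r_2)$ and leaves the second unchanged. So the second vector is always a multiple of $(r_1,r_2)$. It is not identically zero, as we see by rescaling the edge of $a'$. Hence the first vector is also always a multiple of $(r_1,r_2)$.

Let $m$ be the most recent common ancestor of $a,c$, and $m'$ that of $b,c$, so that $m'$ lies strictly above $m$. By (3.1), the quotient $(H^m(r)-H^{m'}(r))/r$ always takes the same value at $r_1$ and $r_2$. By continuity this remains true when some rate matrices are zero.

Take $\pi$ uniform and $\pi^*$ positive and non-uniform. Put $t(\mathbf 1\pi^*-I)$ on the edge entering $m$ and zero elsewhere. As $t\to\infty$, the numerator has the same non-zero limit at both rates. This contradicts $r_1\ne r_2$. ∎

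## 4 Estimation from Alignments: Consistency of Maximum Likelihood

Identifiability yields consistency by the argument of Wald (1949), as in Chang (1996) and Kaehler (2017). Our theorems allow competitors on the boundary of the parameter space, so those points need no separate treatment.

**Theorem 4.1.** *Let the columns be generated by a positive model for which the conclusion of Theorem 3.1 holds. Maximise the likelihood over all rooted topologies, each with a compact set of parameters, where these sets include the generating model. Almost surely, as the alignment length tends to infinity, the estimated rooted topology is eventually correct and the estimates of $\pi$, $(Q^e)$, $\alpha$ and $\nu$ converge to their true values. In the setting of Theorem 3.2, the same conclusion holds for the rooted topology.*

*Proof.* Almost surely the pattern frequencies converge to $P$, whose entries are positive. Take any convergent subsequence of estimates, and let $P^*$ be the distribution of its limit. Each estimate has likelihood at least that of the generating model. Passing to the limit gives
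$$\sum_sP(s)\log P^*(s)\ge\sum_sP(s)\log P(s),$$
where $s$ runs over patterns. By Gibbs' inequality $P^*=P$.

Theorem 3.1 identifies the limit as the generating model, and Theorem 3.2 identifies its rooted topology. Compactness completes the proof. ∎

## 5 Discussion

The general Markov model's inability to locate the root depends on all variable sites sharing one rate. Once sites have different positive rates, the root can be recovered without a symmetry, a clock, or any relation between the rate matrices on different edges. Lemma 3.1 shows where the information lies. Under assumption (A), the log-determinant for a pair of taxa is affine in the site rate precisely when their path passes through the root. This suggests rooting statistics for alignments that are already divided into rate classes.

The biological assumptions are that the root state is independent of the site's rate and that each site keeps its rate throughout the tree. Both belong to the standard rates-across-sites model, and the first holds if all sites had reached a common equilibrium before the root. Selection can nevertheless associate composition with rate (Gowri-Shankar and Rattray 2006), and could then mislead root inference. Our results also give no bound on the alignment length required, which may be large when the process is nearly stationary.

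Theorems 3.1 and 3.2 hold almost everywhere in the general model, so they do not automatically apply to lower-dimensional families such as strand-symmetric models. Proposition 3.1 does apply within any family where its explicit assumptions hold. Extending Lemma 3.3 to constrained families is a natural next step.

The least number of taxa is also unsettled. Two cannot determine the full gamma model, since their distribution has only $\kappa^2-1$ degrees of freedom. Five are enough, and we leave the cases of three and four open.
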